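# Randomized Supervisory Control of Discrete-event Systems under Finite-state Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervisor must enforce a language on a discrete-event system while one of several adversaries corrupts its observations. Wakaiki, Tabuada and Hespanha showed that it can do so with certainty exactly when the language is controllable and observable under attacks. They conjectured that, otherwise, a supervisor with a secret random policy wins with probability strictly between zero and one. We determine when this happens, for regular languages and finitely many finite-state attackers that act in real time and do not read the supervisor's commands. A positive probability of never making a mistake can be guaranteed if and only if the language is controllable and *loop-observable*, a weaker condition than observability that can be tested in polynomial time. When no such guarantee exists, the optimal probability over $N$ observations is eventually zero, exponentially small, or of order $N^{-d}$ up to a factor $\log^d N$ that cannot be removed in general. The integer $d$ is computable in polynomial time, whereas comparing the infinite-horizon value with a threshold is undecidable. For attacks that freely insert and remove given output symbols, the real-time assumption can be dropped.

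## 1 Introduction

In a *discrete-event system* (DES), a supervisor watches a stream of output symbols and disables events so that the plant generates a desired language $K$. If the stream passes through compromised sensors, two plant histories that call for opposite decisions may look the same. Every deterministic supervisor can then be led into a mistake.

A security mechanism in this position can still randomize. Tossing a coin at each ambiguous observation is generally of no use, because an adversary that can create ambiguity repeatedly will eventually win. We ask when the supervisor can correlate its decisions so that, with probability bounded away from zero, it makes no mistake at all, however long the plant runs.

The main theorem of Wakaiki, Tabuada and Hespanha [1] characterizes the problems in which this probability is one. For the remaining problems they conjecture, without fixing a formal game, that the value lies in $(0,1)$, and they ask for algorithms. Section 3 formulates the game for attackers that do not read the supervisor's commands.

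Our main result is a necessary and sufficient condition for the value to be positive, for regular languages and finitely many finite-state attacks that cannot retract symbols already delivered (Section 4). Observability forbids all conflicts between histories, while the new condition forbids only two ways of placing a conflict on loops. The proof constructs a randomized supervisor with finite memory. In this formulation the conjecture is false in general, and our condition says exactly where it holds.

Under the same assumptions, Section 5 shows how fast the value decays with the horizon when the condition fails. It gives polynomial-time algorithms for the condition and for the decay exponent, and proves that threshold questions about the exact value are undecidable. Section 6 treats the output-symbol attacks of [1], even when they rewrite the past. Certain victory against these attacks requires a test for every pair of them. A positive value requires only a test for each one.

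The theorem of [1] has been extended to transducer attacks on sensors and actuators [2] and to attacks that replace events by strings from given languages [3]. The closest recent result is that of Lin, Wang, Chen and Yin [4], who characterize exact and nonblocking control in the latter model. When the existence conditions fail, the usual remedy is to enforce a smaller language [5, 6, 7]. All these works seek guarantees that hold with certainty. We keep $K$ and study the probability of enforcing it, but we do not treat actuator attacks. Games about binary decisions based on manipulated sensors are discussed in [8].

Several ideas used here come from other areas. Our forbidden patterns, and the counting of chains of them, are modeled on the ambiguity criteria of Weber and Seidl [9]. Ranking paths by age is familiar from Safra's construction [10] and from strategies for co-Büchi automata [11]. The duality behind Proposition 1 appears in the study of contradiction graphs [12]. Paul et al. [13] study the related problem of constructing an accepting run of an automaton with positive probability. Like them, we prove undecidability by using a tight threshold to force the simulation of a probabilistic automaton.

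## 2 Background on supervisory control under attacks

Let $\Sigma=\Sigma_c\cup\Sigma_{uc}$ be a finite set of events, partitioned into controllable and uncontrollable ones. The plant language $L\subset\Sigma^*$ and the desired language $K\subset L$ are nonempty and prefix-closed. The language $K$ is *controllable* if $K\Sigma_{uc}\cap L\subset K$.

An observation map $P:\Sigma\to\Delta\cup\{\epsilon\}$, with $\Delta$ finite, is extended to strings by concatenation. An *attack* $A$ assigns to each $u\in\Delta^*$ a nonempty set $A(u)\subset\Delta^*$ of strings that may be delivered in place of $u$. We fix a nonempty set $\mathcal A$ of attacks. The problem is *attack-free* if its only attack is $u\mapsto\{u\}$.

A *supervisor* is a map $f:\Delta^*\times\Sigma\to\{0,1\}$, where $1$ means "enable" and $f(y,\sigma)=1$ for $\sigma\in\Sigma_{uc}$. A *situation* is a pair $(w,y)$ with $w\in K$ and $y\in A(P(w))$ for some $A\in\mathcal A$. The supervisor is *correct* in this situation if
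$$
f(y,\sigma)=1\iff w\sigma\in K,\qquad\text{for all }\sigma\text{ with }w\sigma\in L .
$$
In [1], $f$ is a *solution* if, under every attack, the largest and smallest closed-loop languages both equal $K$. By induction on the length of $w$, this amounts to being correct in every situation. Finally, $K$ is *observable for $\mathcal A$* if there are no situations $(w,y),(\bar w,y)$ and event $\sigma$ with $w\sigma\in K$ and $\bar w\sigma\in L\setminus K$.

**Theorem 0** ([1, Theorem 1]). *A solution exists if and only if $K$ is controllable and observable for $\mathcal A$.*

## 3 Randomized supervisors under attacks

A *play* is a sequence $(w_0,y_0),\dots,(w_m,y_m)$ in which $w_i$ is the prefix of length $i$ of a string $w_m\in K$, and $y_i\in A(P(w_i))$ for one fixed $A\in\mathcal A$. Its *horizon* is $\max_i|y_i|$. A supervisor *wins* the play if it is correct in all these situations.

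The adversary chooses from a set $\Pi$ of plays in which every situation occurs. A *randomized supervisor* $F$ is a random element of the set of supervisors, which carries the product topology. The adversary knows the law of $F$ but not its realization. The *value* is
$$
V:=\sup_F\ \inf_{\pi\in\Pi}\ \Pr[F\text{ wins }\pi].
$$
We define $V_N$ in the same way using plays of horizon at most $N$, with $V_N=1$ if there are none.

An adversary would gain nothing by seeing which of the physically possible events are enabled: until the first mistake, these are just the events allowed by $K$. An adversary that reads the entire command $f(y,\cdot)$ is outside the model.

**Proposition 1.** *For arbitrary $L$, $K$, $\mathcal A$ and $\Pi$, the supremum defining $V$ is attained and $V_N$ decreases to $V$. If $K$ is not controllable, then $V=0$. If $K$ is controllable and observable for $\mathcal A$, then $V=1$. In all other cases $V\le1/2$.*

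*Proof of Proposition 1.* Clearly $V\le V_{N+1}\le V_N$. At horizon $N$ only finitely many decisions matter, so an optimal law $\mu_N$ exists. The space of supervisors is compact and metrizable, so a subsequence of $(\mu_N)$ converges weakly. The supervisors that win a given play form a clopen set. The limit law therefore wins each play with probability at least $\lim_N V_N$.

If $K$ is not controllable, there is a situation in which no supervisor is correct. If $K$ is not observable, there are two plays that no supervisor wins together. If both conditions hold, Theorem 0 applies. ∎

A *finite-state real-time attack* has a finite set of states, an initial state, a nonempty regular language $Y_0\subset\Delta^*$, and finitely many rules $(t,a,Y,t')$. Here $t,t'$ are states, $a\in\Delta$, and $Y\subset\Delta^*$ is nonempty and regular. There is at least one rule for each $(t,a)$.

The attacker starts by delivering a string of $Y_0$. Whenever it is in state $t$ and the plant emits $a$, it chooses a rule $(t,a,Y,t')$, appends a string of $Y$, and moves to $t'$. The set $A(u)$ consists of the strings it can deliver on input $u$. A play is *real-time* if its strings $y_i$ come from a single execution of the attacker.

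This model covers insertions, deletions and replacements. Taking $P$ to be the identity and letting the attacker's state follow the plant gives the sensor attacks of [3, 4] with regular attack languages. Sections 4 and 5 use the following hypothesis.

**Assumption F.** $L$ and $K$ are given by deterministic finite automata, $\mathcal A$ is a finite set of finite-state real-time attacks whose languages are given by finite automata, and $\Pi$ is the set of real-time plays.

It is convenient to merge these data into one object. A *demand automaton* is a nondeterministic automaton with a finite state set $Q$ and transitions labeled in $\Delta\cup\{\epsilon\}$. Each state carries a set of *demands* $(\sigma,b)\in\Sigma_c\times\{0,1\}$, at most one per event. Paths may be empty. A *loop* is a path that ends where it starts, and a *run* is a path from the initial state.

A path *demands* $(y,\sigma,b)$ if some prefix of it with label $y$ ends in a state carrying $(\sigma,b)$. A supervisor $f$ *wins* the path if $f(y,\sigma)=b$ for all its demands. Two paths *conflict* if one demands $(y,\sigma,0)$ and the other $(y,\sigma,1)$, for some $y$ and $\sigma$. A conflict persists if the paths are extended, or if they are preceded by two paths with equal labels.

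Under Assumption F we build a demand automaton $H$, the *attacked plant*, as follows.

- Its main states are pairs $(x,t)$. Here $x$ is the state reached by some $w\in K$ in the product of the automata for $L$ and $K$, and $t$ is a state of one of the attacks.
- For $\sigma\in\Sigma_c$, this state carries $(\sigma,1)$ if $w\sigma\in K$, and $(\sigma,0)$ if $w\sigma\in L\setminus K$.
- Suppose $\sigma\in\Sigma$ and $w\sigma\in K$ leads to $x'$. If $P(\sigma)=\epsilon$, there is an $\epsilon$-transition from $(x,t)$ to $(x',t)$. Otherwise, for each rule $(t,P(\sigma),Y,t')$, a fresh copy of the automaton for $Y$ connects $(x,t)$ to $(x',t')$.
- A new initial state is connected through $Y_0$ to the initial pair of each attack. Only main states carry demands, and unreachable states are discarded.

The size of $H$ is polynomial in the data, and we write $n$ for its number of states. Real-time plays correspond to runs ending in main states, and an unfinished passage through a copy of $Y$ adds no demands. For controllable $K$ we may therefore compute $V$ and $V_N$ with runs in place of plays, the horizon being the length of the label. In that case observability says that no two runs conflict.

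**Remark 1** (Realization). The game on any demand automaton is the game of an attack-free problem with controllable $K$. Give each transition its own uncontrollable event, observed as the label of the transition. For each demand $(\sigma,b)$ at $q$, let the unobservable event $\sigma$ lead from $q$ to a deadlock state, and allow this step in $K$ exactly when $b=1$.

**Example 1** (Hidden changes of status). A user's status alternates between legitimate and compromised at most $d\ge1$ times. The event $\sigma$, "grant access", must be enabled exactly when the user is legitimate. The attacker disguises each change of status as an ordinary heartbeat $a$.

The game has states $q_0,\dots,q_d$ and $a$-transitions $q_j\to q_j$ and $q_j\to q_{j+1}$. The state $q_j$ demands that $\sigma$ be enabled for even $j$ and disabled for odd $j$. Distinct runs of length $N$ conflict, and every shorter run is a prefix of one of them. Hence
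$$
V_N=\Big(\sum_{j=0}^d\tbinom Nj\Big)^{-1},\qquad V=0 .
$$
So the value can be zero even though $K$ is controllable and each single play can be won. □

## 4 Existence of a supervisor winning with positive probability

Let $p$ and $q$ be states of a demand automaton, not necessarily distinct.

- An *exit trap from $p$ to $q$* consists of a loop $\lambda$ at $p$ and a path $\pi$ from $p$ to $q$ that conflicts with $\lambda$.
- An *entry trap from $p$ to $q$* consists of strings $u,v\in\Delta^*$, loops labeled $u$ and $v$ at $p$, loops labeled $u$ and $v$ at $q$, and a path $\pi$ from $p$ to $q$ labeled $u$ that conflicts with the $v$-loop at $q$.

We say that $K$ is *loop-observable for $\mathcal A$* if $H$ has no trap of either kind.

**Theorem 1.** *Under Assumption F:*

1. *$V>0$ if and only if $K$ is controllable and loop-observable for $\mathcal A$;*
2. *in that case, a randomized supervisor with at most $(2n+1)^n$ memory states, using fresh fair coins, wins every play with probability at least $2^{-n^22^n}$.*

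*Consequently, $0<V<1$ if and only if $K$ is controllable and loop-observable but not observable for $\mathcal A$.*

A trap makes the supervisor's success depend on guessing when the plant moved from $p$ to $q$, and the adversary has arbitrarily many moments to choose from. The substance of the theorem is that, for controllable $K$, nothing else drives the value to zero. In particular, a run may conflict with other runs at unboundedly many times.

The first lemma gives the adversary's strategy. Write $\eta_k:=2(\log_2k+2)/k$.

**Lemma 1.** *Suppose there is a trap from $p$ to $q$. There is a constant $C$ such that, for each $k\ge1$, some finitely supported random path from $p$ to $q$ has a label of length at most $Ck$ and is won by each supervisor with probability at most $\eta_k$.*

*Proof of Lemma 1.* For an exit trap, the paths $\lambda^i\pi$, $0\le i<k$, conflict pairwise. A uniform choice among them is won with probability at most $1/k$.

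For an entry trap, let $\pi$ demand $(x,\sigma,b)$ and let the $v$-loop at $q$ demand $(x,\sigma,1-b)$. Toss $k$ fair coins, and put $z_j=u$ if coin $j$ shows heads and $z_j=v$ otherwise. If coin $i$ shows heads, let $\pi_i$ be the path that reads $z_1\cdots z_{i-1}$ on the loops at $p$, follows $\pi$, and reads $z_{i+1}\cdots z_k$ on the loops at $q$. The adversary picks $i$ uniformly, conditions coin $i$ on heads, and uses $\pi_i$.

Fix a supervisor $f$. For unconditioned coins, let $W$ count the indices $i$ such that coin $i$ shows heads and $f$ wins $\pi_i$. The probability that $f$ wins against this adversary is $2\,\mathbb E[W]/k$.

Call $j$ a *bet* if $f(z_1\cdots z_{j-1}x,\sigma)=b$. This depends only on the coins before $j$. If $i$ is counted by $W$, then $i$ is a bet and every bet from $i$ onwards shows heads. So if $W\ge m$, there is an index $i$ such that there are at least $m$ bets from $i$ onwards and the first $m$ of them show heads. For fixed $i$ this has probability at most $2^{-m}$. Therefore
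$$
\mathbb E[W]\le\sum_{m\ge1}\min\{1,k2^{-m}\}\le\log_2k+2 .\qquad∎
$$

We now construct the supervisor for an arbitrary demand automaton with $n$ states. The initial state plays no role. For $X\subset Q$, let $X\cdot u$ be the set of endpoints of paths labeled $u$ that start in $X$, and put $X(y):=Q\cdot y$.

A *node* is a pair $(y,q)$ with $q\in X(y)$. A path from $q$ can be *started at* this node. It then visits the nodes $(yx,q')$, where $x$ and $q'$ are the label and endpoint of one of its prefixes.

Let $B$ be the finite graph whose vertices are the pairs $(X(y),q)$ arising from nodes. It has an edge $(X,q)\to(X\cdot a,q')$ for each transition from $q$ to $q'$ labeled $a\in\Delta\cup\{\epsilon\}$. A path started at a node is a *track* if its image in $B$ stays in one strongly connected component. Subpaths and concatenations of tracks are tracks. Following a return path in $B$ gives:

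> **(T)** Every track from $(y,q)$ extends to a loop at $q$ whose label $u$ satisfies $X(y)\cdot u=X(y)$.

Order the nodes along any observation string by the length of their first component, breaking ties by a fixed order on $Q$. Earlier nodes are called *older*. The *root* of a node is the oldest node from which a track leads to it. It exists because the empty path is a track. Concatenating tracks gives:

> **(R)** If $s$ is the root of a node, then $s$ is also the root of every node on a track from $s$ to that node.

The *seniority supervisor* declares each node *active* independently with probability $1/2$. To decide on $\sigma\in\Sigma_c$ after observing $z$, it considers the states $q\in X(z)$ that carry a demand on $\sigma$ and for which the root of $(z,q)$ is active. It obeys the one with the oldest root, breaking ties by the order on $Q$. If there is no such state, it enables $\sigma$.

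Given a path $r$ from any state $q_0$, start it at $(\epsilon,q_0)$. Call a node *friendly to $r$* if some track from it ends at a node visited by $r$. The next lemma shows that no track from a friendly node contradicts $r$, even before the meeting and even if that track never meets $r$.

**Lemma 2.** *Suppose there are no traps. Let $s$ be friendly to $r$, and let a track from $s$ end at $(z,q')$, where $q'$ carries $(\sigma,b)$. Then $r$ does not demand $(z,\sigma,1-b)$.*

*Proof of Lemma 2.* Write $s=(y,q)$, $z=yx$ and $X=X(y)$. By (T), the track to $(z,q')$ extends to a loop $\rho$ at $q$ with label $v$ and $X\cdot v=X$. This loop demands $(x,\sigma,b)$.

Let $\tau$ be a track from $s$ to a node of $r$, and split $r=r_1r_2$ at that node. By (T), $\tau$ extends to a loop $\tau\beta$ at $q$ with label $u$ and $X\cdot u=X$.

Suppose that $r$ demands $(z,\sigma,1-b)$. If this demand is made on $r_2$, then the path $\tau r_2$ starts at $q$ and conflicts with $\rho$. This is an exit trap.

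Otherwise the demand is made on $r_1$. Let $(y,\hat q)$ be the first node of $r_1$ with first component $y$, and let $r_1'$ be the part of $r_1$ from that node on. Then $\hat q\in X$. The path $\pi:=r_1'\beta$ leads from $\hat q$ to $q$, has label $u$, and conflicts with $\rho$. It remains to find a state $p$ with suitable loops that leads to $\hat q$.

For $h\in\Delta^*$, let $[h]\subset Q\times Q$ be the set of pairs joined by a path labeled $h$. Concatenation of strings corresponds to composition of these relations. Let $S$ be the finite semigroup generated by $[u]$ and $[v]$. The minimal ideal of a finite semigroup contains an idempotent $e$, and $eSe$ is then a group with identity $e$ [14]. Write $e=[h]$ with $h\in\{u,v\}^+$, and put $m=|eSe|$. The strings
$$
\tilde u:=(huh)^m,\qquad \tilde v:=(hvh)^m
$$
satisfy $[\tilde u]=[\tilde v]=e$.

Since $X\cdot h=X$, every state of $X$ has an $e$-predecessor in $X$. Going backwards from $\hat q$, some predecessor $p$ occurs twice. As $e$ is transitive, $(p,p)\in e$ and $(p,\hat q)\in e$. Thus $p$ has loops labeled $\tilde u$ and $\tilde v$.

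Concatenating $\tau\beta$ and $\rho$ gives loops at $q$ labeled $\tilde u$ and $\tilde v$. The second begins with an $h$-loop followed by $\rho$. Now go from $p$ to $\hat q$ reading $h$, follow $\pi$, and read the rest of $\tilde u$ on loops at $q$. This path has label $\tilde u$ and conflicts with the $\tilde v$-loop at $q$. This is an entry trap, again a contradiction. ∎

**Lemma 3.** *If there are no traps, the seniority supervisor wins every path, from any state, with probability at least $2^{-n^22^n}$.*

*Proof of Lemma 3.* Fix a path $r$. Its image in $B$ passes through $m\le n2^n$ strongly connected components. Let $(x_i,q_i)$ be the node at which it enters the $i$th one. Let $\mathcal R$ be the set of roots of all nodes $(x_i,q)$ with $1\le i\le m$ and $q\in X(x_i)$. Since $|\mathcal R|\le n^22^n$, the event
$$
E:=\{\text{each node of }\mathcal R\text{ is active if and only if it is friendly to }r\}
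$$
has probability at least $2^{-n^22^n}$. We show that the supervisor wins $r$ on $E$.

Let $r$ visit $(z,q)$ in its $i$th component, let $q$ carry $(\sigma,b)$, and let $s^*$ be the root of $(z,q)$. The part of $r$ from $(x_i,q_i)$ to $(z,q)$ is a track, so $s^*$ is at least as old as $(x_i,q_i)$.

Let $s$ be the root of any node $(z,q')$, and suppose $s$ is at least as old as $s^*$. The first component of $s$ is then a prefix of $x_i$. So a track from $s$ to $(z,q')$ visits a node with first component $x_i$, and (R) gives $s\in\mathcal R$.

In particular $s^*\in\mathcal R$. This node is friendly and hence active, so the supervisor considers $q$. The state $q'$ that it obeys therefore has an active root $s$ at least as old as $s^*$. Then $s\in\mathcal R$, so $s$ is friendly. By Lemma 2, $q'$ does not carry $(\sigma,1-b)$, and the decision is $b$. ∎

*Proof of Theorem 1.* If $K$ is not controllable, then $V=0$ by Proposition 1. Let $K$ be controllable. If $H$ has a trap from $p$ to $q$, follow a fixed run to $p$ and then the random path of Lemma 1. This gives $V\le\eta_k$ for all $k$, so $V=0$. If $H$ has no trap, Lemma 3 gives the stated lower bound.

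To implement the supervisor, store for each $q\in Q$ whether $q\in X(z)$. If so, also store the coin of the root of $(z,q)$ and its rank by age among the current roots. This takes at most $(2n+1)^n$ values and determines the decisions.

When a symbol $a$ arrives, $X(z)$ and $a$ determine which nodes with first component $z$ or $za$ are joined by tracks. If a node $(za,q')$ is reached by tracks from nodes $(z,q)$, then by (R) its root is the oldest of their roots. Otherwise its root has first component $za$ and receives a fresh coin. So the stored data can be updated.

The last assertion follows from item 1 and Proposition 1. ∎

**Example 2** (Fresh randomness is needed). Consider the chain $p_0\to q_0\to p_1\to q_1$, starting at $p_0$, with self-loops at $p_0$ and $p_1$ and all transitions labeled $a$. Let $q_0$ carry $(\sigma,1)$ and let $q_1$ carry $(\sigma,0)$. The conflicts form a version of the classical shift graph.

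Independent fair decisions show that $V\ge1/4$. However, for any finite set of supervisors there are times $i\ge1$ and $j\ge i+2$ at which each of them decides alike. They all lose the run that visits $q_0$ at time $i$ and $q_1$ at time $j$. So no random choice among finitely many deterministic supervisors guarantees a positive probability. □

## 5 Finite horizons and computation

### 5.1 Decay of the value

Add to the transition graph of $H$ a *trap arc* from $p$ to $q$ whenever there is a trap from $p$ to $q$. The *degree* $d\in\{0,1,\dots,\infty\}$ is the supremum of the number of trap arcs on a walk from the initial state. Loop-observability means $d=0$.

**Theorem 2.** *Let Assumption F hold. If $K$ is not controllable, or some run conflicts with itself, then $V_N=0$ for all large $N$. Otherwise there are constants $c,C>0$, depending on $H$, such that for all large $N$*
$$
\begin{aligned}
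c\,N^{-d}&\le V_N\le C\,(\log N)^d\,N^{-d}&&\text{if }d<\infty,\\
2^{-CN}&\le V_N\le 2^{-cN}&&\text{if }d=\infty .
\end{aligned}
$$
*For every finite $d\ge1$, each of the two bounds in the first line is attained, up to constants, by some problem.*

*Proof of Theorem 2.* In the first case some play is lost by every supervisor. Assume from now on that this case does not occur.

*Upper bounds.* Take a walk from the initial state with $m$ trap arcs, and replace these arcs by independent random paths from Lemma 1. Condition on the part of the run before one of these paths, and let $y$ be its label. To win the run, $f$ needs the supervisor $(z,\sigma)\mapsto f(yz,\sigma)$ to win that path. Hence $f$ wins the run with probability at most $\eta_k^m$.

If $d<\infty$, take $m=d$ and $k$ proportional to $N$. If $d=\infty$, some trap arc lies on a reachable closed walk. Take $k=16$, so that $\eta_k=3/4$, and repeat that closed walk a number of times proportional to $N$.

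*Lower bounds.* Independent fair decisions give $V_N\ge2^{-|\Sigma_c|(N+1)}$, which settles the case $d=\infty$.

Let $d<\infty$. The *level* of a state is the largest number of trap arcs on a walk from the initial state to it. Levels do not decrease along transitions, and they increase strictly along trap arcs. Deleting all transitions between different levels therefore leaves an automaton without traps. Let $F_0,\dots,F_d$ be independent seniority supervisors for that automaton.

Put $t_0=0$ and $t_{d+1}=N+1$, and guess $t_1,\dots,t_d$ independently and uniformly in $\{0,\dots,N+1\}$. If the guesses are not nondecreasing, act arbitrarily. Otherwise, after observing $y$:

- if $|y|\in\{t_0,\dots,t_d\}$, make independent fair decisions;
- if $t_j<|y|<t_{j+1}$, apply $F_j$ to $y$ with its first $t_j$ symbols removed.

Fix a run of horizon at most $N$. With probability $(N+2)^{-d}$, each $t_j$ is the number of symbols read when the run first reaches a level of at least $j$, or is $N+1$ if it never does. In that case, all demands at times strictly between $t_j$ and $t_{j+1}$ come from the level-$j$ segment of the run, which starts at time $t_j$. Lemma 3 applies to each segment. The demands at the times $t_j$ are consistent because the run does not conflict with itself. By independence,
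$$
V_N\ge(N+2)^{-d}\,2^{-(d+1)(|\Sigma_c|+n^22^n)} .
$$

*Sharpness.* Example 1 has a chain of $d$ exit traps and $V_N=\Theta(N^{-d})$. Example 3 below has a chain of $d$ entry traps and $V_N=\Omega((\log N/N)^d)$. By the upper bounds, both have degree exactly $d$. ∎

**Example 3** (The logarithm is necessary). Consider the automaton with initial state $p$ and transitions
$$
p\xrightarrow{a,\,b}p,\qquad p\xrightarrow{\epsilon}p'\xrightarrow{a}q,\qquad q\xrightarrow{a}q,\qquad q\xrightarrow{\epsilon}q'\xrightarrow{b}q .
$$
Let $p'$ carry $(\sigma,0)$ and let $q'$ carry $(\sigma,1)$. There is an entry trap from $p$ to $q$ with $u=a$ and $v=b$. There is no exit trap, so entry traps cannot be left out of Theorem 1.

Cut the observations into blocks of length $\ell=\lceil\frac12\log_2N\rceil$, and use a pool of $2^\ell+\lceil(N+1)/\ell\rceil$ deterministic supervisors. At the start of each block, every string $z\in\{a,b\}^\ell$ is assigned to its own member of the pool. That member predicts that the block will be $z$. It disables $\sigma$ before each predicted $a$ and enables it before each predicted $b$. When the block ends, the member that predicted correctly retires and enables $\sigma$ forever, and an unused member takes over its string. Unused members enable $\sigma$.

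Take a run of horizon at most $N$. Extend it by one transition if it ends at $p'$ or $q'$, and pad its label to whole blocks. If it never visits $p'$, it has no demands. Otherwise it is won by the member that retires after the block in which the run leaves $p'$. A uniform choice from the pool thus gives $V_N=\Omega(\log N/N)$.

For general $d$, join $d$ copies by transitions from $q$ in each copy to $p$ in the next, labeled with a new symbol. Restarting the strategy independently after each occurrence of that symbol gives $V_N=\Omega((\log N/N)^d)$. □

### 5.2 Loop-observability test and the exact value

The seniority supervisor uses a subset construction, but its existence can be tested without one. The exact value is much harder to obtain.

**Theorem 3.** *Under Assumption F:*

1. *one can test loop-observability, compute $d$, and determine which case of Theorem 2 holds, all in polynomial time;*
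2. *given a problem and an integer $k\ge1$, it is undecidable whether $V\ge1/k$, even for attack-free problems.*

*Proof of Theorem 3, item 1.* For two $m$-tuples of states, write $\mathbf p\leadsto\mathbf q$ if their components are joined by $m$ paths with a common label. This is reachability in the $m$-fold product of $H$, with symbols synchronized and $\epsilon$-transitions interleaved. For fixed $m$ it is computable in polynomial time. Call two states *opposed* if they carry opposite demands on some event.

Cut the paths of a trap after the string at which the conflict occurs. An exit trap from $p$ to $q$ exists exactly when there are opposed states $s_1,s_2$ with
$$
(p,p)\leadsto(s_1,s_2),\qquad s_1\leadsto p,\qquad s_2\leadsto q .
$$
An entry trap from $p$ to $q$ exists exactly when there are states $s_1,\dots,s_5$, with $s_2$ and $s_5$ opposed, such that
$$
(p,p,q,p,q)\leadsto(s_1,\dots,s_5),\qquad(s_1,s_2,s_3)\leadsto(p,q,q),\qquad(s_4,s_5)\leadsto(p,q).
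$$
The first three components describe the paths labeled $u$, and the last two describe those labeled $v$.

This yields all trap arcs. The degree is infinite if one of them lies inside a strongly connected component. Otherwise it is found by a longest-path computation on the acyclic graph of components. A run conflicting with itself exists exactly when a path labeled $\epsilon$ joins two opposed states. Controllability is checked on the product of the automata for $L$ and $K$. ∎

*Proof of Theorem 3, item 2.* We use the following result [15, 16]. Given a probabilistic finite automaton with rational transition probabilities and a rational $\kappa\in(0,1)$, it is undecidable whether

> **(a)** every word is accepted with probability at most $\kappa$.

Let the automaton have alphabet $\Delta$, state set $S$ and initial state $s_0$. Let $g\ge2$ be a common denominator of $\kappa$ and the transition probabilities. Choose $\delta:S\times\mathbb Z_g\times\Delta\to S$ so that, for uniform $b$, $\delta(s,b,a)$ has the law of the successor of $s$ on $a$.

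*Step 1: random labelings.* A *configuration* is a tuple $x=(s,b,b',e)\in S\times\mathbb Z_g\times\mathbb Z_g\times\{0,1\}$ such that $b'\in\{0,\dots,\kappa g-1\}$ whenever $s$ is accepting. Write $x\xrightarrow{a}\bar x$ if $\bar x$ has state $\delta(s,b,a)$ and last component $1-e$. The *tests* are the following $\mathbb Z_g$-valued functions of a configuration: $b$, $b'$, and $b+\mathbf 1[s=i]$ for each $i\in S$. We claim that (a) is equivalent to

> **(b)** there is a random family of configurations $(x_y)_{y\in\Delta^*}$ such that $x_\epsilon$ has state $s_0$, $x_y\xrightarrow{a}x_{ya}$ for all $y$ and $a$, and $\psi(x_y)$ is uniform for every $y$ and every test $\psi$.

Assume (a). Take the $b_y$ independent and uniform, let them determine the states $s_y$, and put $e_y=|y|\bmod2$. Since $b_y$ is independent of $s_y$, the tests involving $b$ are uniform. Since $s_y$ is accepting with probability at most $\kappa$, we can couple it with a uniform $b'_y$ that is below $\kappa g$ whenever $s_y$ is accepting.

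Assume (b). Comparing the laws of $b_y$ and $b_y+\mathbf 1[s_y=i]$ gives
$$
\Pr[s_y=i,\ b_y=j]=\Pr[s_y=i,\ b_y=j-1]\qquad\text{for all }i,j .
$$
So $b_y$ is uniform and independent of $s_y$. By induction, $s_y$ has the law of the automaton's state after reading $y$. The uniformity of $b'_y$ now gives (a).

*Step 2: pairwise constraints.* Identify the $\ell$ configurations with $2^1,\dots,2^\ell\in\mathbb Z_m$, where $m=2^{\ell+2}$. The difference of two distinct configurations is nonzero and determines the ordered pair. Put $k=mg$.

For each $y$ and each test $\psi$, introduce variables $U_y$ and $T_{y,\psi}$ with values in the $k$-element set $\mathbb Z_m\times\mathbb Z_g$. Impose the following constraints, each on two variables.

1. $T_{y,\psi}$ and $T_{y',\psi'}$ have the same first coordinate whenever $y'\in\{y\}\cup y\Delta$.
2. If $U_y=(u,\cdot)$ and $T_{y,\psi}=(r,j)$, then $u-r$ is a configuration with $\psi(u-r)=j$. If $y=\epsilon$, its state is $s_0$.
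3. If $U_y=(u,\cdot)$ and $U_{ya}=(\bar u,\cdot)$, then $\bar u-u=\bar x-x$ for some configurations $x\xrightarrow{a}\bar x$.

Then (b) is equivalent to

> **(c)** there is a random assignment that satisfies all constraints and in which every variable is uniform.

Given (b), take uniform $r\in\mathbb Z_m$ and $j\in\mathbb Z_g$, independent of each other and of $(x_y)$. Put $U_y=(x_y+r,j)$ and $T_{y,\psi}=(r,\psi(x_y))$.

Given (c), constraint 1 yields a common first coordinate $r$ for all $T_{y,\psi}$. Subtract it from the first coordinate of $U_y$ to define $x_y$. Constraint 2 gives the initial condition and the uniformity of the tests. Constraint 3 gives $x_y\xrightarrow{a}x_{ya}$, because related configurations are distinct and their difference determines them.

*Step 3: the game.* A *claim at $y$* assigns a value to one variable indexed by $y$. Two claims are *incompatible* if they give different values to one variable or together violate a constraint. The *type* of a claim records the last symbol of $y$ (or that $y=\epsilon$), the name of the variable without the index $y$, and the value. There are finitely many types. Incompatible claims lie at the same string or at strings $y$ and $ya$, and in each case incompatibility depends only on their types.

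For each unordered pair of types that is incompatible at the same string, create a controllable event. Claims of one type demand that it be enabled at their string, and claims of the other type demand that it be disabled there.

For each ordered pair $(\theta,\theta')$ of types that is incompatible at $y$ and $ya$, create another event. A claim of type $\theta$ at $y$ demands that it be enabled at $y$. A claim of type $\theta'$ at $ya$ demands that it be disabled at $y$. Two claims now make opposite demands exactly when they are incompatible.

These demands are generated by a finite demand automaton. Its initial state has $\epsilon$-transitions to a state $p$, which loops on every symbol, and to a state $q_\theta$ for each type $\theta$ of a claim at $\epsilon$. For each type $\theta$ with last symbol $a$, there is a path $p\xrightarrow{\epsilon}q'_\theta\xrightarrow{a}q_\theta$. The state $q_\theta$ carries the demands that the claim makes at its own string, and $q'_\theta$ carries those it makes one symbol earlier. Runs ending in the states $q_\theta$ correspond to claims, and every run is a prefix of such a run. By Remark 1, this is the game of an attack-free problem.

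If (c) holds, draw the assignment and disable an event at $y$ exactly when some true claim demands this. The resulting supervisor wins all true claims, so $V\ge1/k$.

Conversely, let $V\ge1/k$ and take an optimal randomized supervisor, which exists by Proposition 1. The $k$ claims about one variable conflict pairwise, and each is won with probability at least $1/k$. So almost surely exactly one of them is won, and its value is uniform. There are countably many variables, and claims won together are compatible. The claims that are won therefore give (c). ∎

**Remark 2** (Complexity). For controllable $K$, observability fails exactly when two opposed states are reachable with a common label. Under Assumption F one can thus decide in polynomial time which of $V=0$, $0<V\le1/2$ and $V=1$ holds. By item 2, no algorithm computes $V$ in a form that allows exact comparison with rational numbers.

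## 6 Output-symbol attacks

For $\alpha\subset\Delta$, let $R_{\neg\alpha}$ erase the symbols of $\alpha$ from a string. The *output-symbol attack* of [1] is
$$
A_\alpha(u):=\{v\in\Delta^*:R_{\neg\alpha}(v)=R_{\neg\alpha}(u)\}.
$$
It has a real-time realization with one state: take $Y_0=\alpha^*$, and on input $a$ append a string of $R_{\neg\alpha}(a)\,\alpha^*$. The next result also allows the attacker to revise earlier insertions and deletions.

**Theorem 4.** *Let $\mathcal A=\{A_{\alpha_1},\dots,A_{\alpha_M}\}$, and let $\Pi$ be any set of plays that contains the real-time ones. Let $V^{(i)}_N$ be the horizon-$N$ value of the attack-free problem with observation map $P_i:=R_{\neg\alpha_i}\circ P$. Then*
$$
\frac1M\min_iV_N^{(i)}\le V_N\le\min_iV_N^{(i)}\qquad\text{for all }N .
$$
*In particular, for regular $L$ and $K$, we have $V>0$ if and only if $K$ is controllable and loop-observable in each of these $M$ attack-free problems. The decay of $V_N$ is then governed by Theorem 2 applied to them.*

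*Proof of Theorem 4.* Erasing every symbol of $\alpha_i$ and inserting none is a real-time behavior. It produces exactly the plays of the $i$th attack-free problem, which gives the upper bound.

For the lower bound, choose $i$ uniformly and draw an optimal supervisor $F_i$ for the $i$th problem at horizon $N$. After observing $y$, use the decisions of $F_i$ at $R_{\neg\alpha_i}(y)$. In any play of $A_{\alpha_i}$ we have $R_{\neg\alpha_i}(y_j)=P_i(w_j)$, and this string is no longer than $y_j$. So such a play of horizon at most $N$ is won with probability at least $V_N^{(i)}/M$.

The remaining statements follow from Proposition 1 and Theorems 1 and 2. ∎

**Remark 3** (Redundancy). By [1, Theorem 2], certain victory requires classical observability after erasing $\alpha_i\cup\alpha_j$, for all $i$ and $j$. If $K$ is controllable and remains observable after erasing each $\alpha_i$ alone, Theorem 4 already gives $V\ge1/M$. If $M=2$ and only the joint test fails, then $V=1/2$ exactly, by Proposition 1.

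## 7 Conclusion

For regular languages and finitely many finite-state real-time attacks, controllability and loop-observability characterize the problems in which a randomized supervisor can guarantee a positive probability of never making a mistake. The theorem of [1] describes the case in which that probability is one. In the polynomial regime, the number of traps that the adversary can chain together is the exponent with which the finite-horizon value decays.

We have not characterized positivity for general attacks that rewrite the past, or for attackers that read the supervisor's entire command. We do not claim that the doubly exponential bound in Theorem 1 is optimal. Theorem 3 also leaves open whether $V$ can be approximated to any prescribed accuracy.

## References

1. M. Wakaiki, P. Tabuada, J. P. Hespanha. Supervisory control of discrete-event systems under attacks. *Dynamic Games and Applications* 9 (2019). arXiv:1701.00881.
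2. Y. Wang, A. K. Bozkurt, N. Smith, M. Pajic. Attack-resilient supervisory control of discrete-event systems: a finite-state transducer approach. arXiv:1904.03264.
3. S. Zheng, S. Shu, F. Lin. Modeling and control of discrete event systems under joint sensor-actuator cyber attacks. arXiv:2209.13318.
4. F. Lin, C. Wang, J. Chen, X. Yin. Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks. arXiv:2605.25807.
5. S. Zheng, S. Shu, F. Lin. CA-observability of discrete event systems under cyber attacks. arXiv:2610.08263.
6. R. Su. Supervisor synthesis to thwart cyber attack with bounded sensor reading alterations. *Automatica* 94 (2018).
7. R. Meira-Góes, S. Lafortune, H. Marchand. Synthesis of supervisors robust against sensor deception attacks. *IEEE Transactions on Automatic Control* 66 (2021), 4990–4997.
8. J. P. Hespanha. Sensor manipulation games in cyber security. In *Game Theory and Machine Learning for Cyber Security*, Wiley, 2021.
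9. A. Weber, H. Seidl. On the degree of ambiguity of finite automata. *Theoretical Computer Science* 88 (1991), 325–349.
10. S. Safra. On the complexity of ω-automata. *FOCS*, 1988.
11. D. Kuperberg, M. Skrzypczak. On determinisation of good-for-games automata. *ICALP*, 2015.
12. N. Alon, S. Moran, H. Schefler, A. Yehudayoff. A unified characterization of private learnability via graph theory. arXiv:2304.03996.
13. S. Paul, D. Purser, S. Schewe, Q. Tang, P. Totzke, D.-D. Yen. Resolving nondeterminism by chance. *CONCUR*, 2025. arXiv:2504.10234.
14. J. M. Howie. *Fundamentals of Semigroup Theory*. Oxford University Press, 1995.
15. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
16. H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*, 2010.
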